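# Model-Free Control of Damped All-Pole Servo Actuators: Constant-Factor Optimal Transients Under an Input Reserve

Claude

*Autonomous unpublished manuscript*

**Abstract.** To determine how much performance a saturated servo actuator must lose when its model is unknown, this paper compares one model-free controller with the best input chosen in hindsight. The actuator is a delayed linear all-pole system of order at most $N$, whose poles lie at the origin or have damping ratio at least $\zeta>0$. Its gain, sign, time constants and delay are unknown and unrestricted. References, loads and sensor noise are arbitrary. The hindsight input may use a fraction $1-\mu$ of the available amplitude, for any fixed $\mu\in(0,1)$. We prove that a single sampled relay controller, reading only the tracking error, matches every such input in error level, settling time and all $\ell^q$ error means, within a factor that depends only on $(N,\zeta,\mu)$. The only additive error is of the order of the displacement that the actuator can produce in one sampling period plus the delay. This term, and the dependence on each of the three numbers, are unavoidable even when the model is known. The factor is obtained by compactness and is not estimated.

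## I. Introduction

Industrial servo loops are usually closed without a plant model, but their gains must be retuned for each machine. Electrically, hydraulically and pneumatically driven actuators (EDAs, HDAs and PDAs) all consist of a mechanical stage fed by energy conversion stages, although their gains and time constants differ by orders of magnitude. Heydari Shahna and Mattila [1] used this shared structure to propose one input-constrained, model-free control law for all three types. Their analysis assumes that the lumped uncertainties are bounded and leads to a residual ball whose radius depends on them. It does not compare the resulting motion with what the actuator could have achieved. That comparison decides whether a generic controller can replace a tuned one.

Other approaches also leave this comparison open. Relay autotuning [2] extracts gains from an experiment, without a worst-case transient guarantee. Universal stabilizers [3] cover very large plant families without uniform transient bounds, while switching control [4] gives uniform bounds on compact families. Arbitrarily good transients are possible when large inputs are allowed [5]. Under saturation, funnel and prescribed performance controllers relax their error bounds, or retain them under sufficient conditions on the input limit [6]–[8]. Homogeneous sliding modes scale correctly with noise and sampling, given the relative degree and bounds on the gain [9].

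In online control, the mistake bounds of [10] grow with the size of a compact parameter set. The competitive bound of [11] for unknown systems has an additive learning cost that depends on the system parameters. The closest result in spirit is that of Carruth et al. [12], whose cost ratio is uniform over an unbounded parameter range. It concerns a scalar stochastic plant with unconstrained input and quadratic cost on a fixed horizon.

This paper therefore asks whether one bounded controller can be nearly optimal, over the whole transient, for every actuator in a noncompact class. We construct such a scale-free generic control (SGC) in three steps: 1) the three actuator types are reduced to one all-pole model; 2) a finite list of relay experiments is shown to suffice for this entire class at any one time scale; 3) a supervisor adapts the time scale, and nothing else.

The results assume linear all-pole dynamics of order at most $N$, with nonzero poles of damping ratio at least $\zeta$, and a hindsight input that leaves a fraction $\mu$ of the amplitude unused. Under these assumptions, the contributions are as follows.

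1) A pointwise inequality bounds the SGC error by the hindsight error and a sampling-and-delay floor. Its constant depends only on $(N,\zeta,\mu)$, and it tolerates sparse outliers of any size (Theorem 1).
2) The same controller is consequently competitive in settling time, recovery time, time spent out of tolerance, and every $\ell^q$ error mean. There is no additive learning cost beyond the floor (Corollary 1).
3) Neither the floor nor the dependence on $N$, $\zeta$ or $\mu$ can be removed, even for a known model (Theorem 2).

Several ingredients are borrowed. Enumerating candidate controllers and passing to a finite cover go back to [3], [4]. Each candidate follows the low-and-high-gain idea [13]. The supervisor resembles zooming in quantized control [14], applied here to time. Giving the hindsight competitor slightly fewer resources is standard in competitive analysis [15], and the hypothesis of Theorem 1 is a one-sided form of the maximal function in [16].

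## II. EDA, HDA and PDA Mechanisms

After their nonlinear terms are collected into signals $d_i$, the three mechanisms take the layered form

$$
\dot x_i=\alpha_i x_{i+1}-b_i x_i-c_i x_{i-1}+d_i,\qquad i=1,\dots,n. \tag{1}
$$

Here $x_0=0$, $x_{n+1}(t)=u(t-\tau)$, $\alpha_i>0$ and $b_i,c_i\ge0$. The states $x_1$ and $x_2$ are position and velocity, so $b_2$ represents viscous friction and $c_2$ a spring. The remaining layers are listed below.

| Mechanism | $x_3$ | Loss $b_3$ | Back-action $c_3$ | Optional $x_4$ |
|---|---|---|---|---|
| EDA, constant flux | torque-producing current | resistance | back EMF | amplifier voltage |
| HDA | load pressure | leakage | displaced flow | spool position |
| PDA, linearized | pressure difference | leakage | compression | spool position |

Define $p_0=0$, $p_1=1$ and $\alpha_ip_{i+1}=(s+b_i)p_i+c_ip_{i-1}$. Eliminating the layers shows that the transfer function from $u$ to $x_1$ is $e^{-\tau s}/p_{n+1}(s)$, which has no zeros.

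If $c_2,\dots,c_n>0$, take weights $a_1=1$ and $a_{i+1}=a_i\alpha_i/c_{i+1}$. Along unforced motions, the energy $\frac12\sum a_ix_i^2$ has derivative $-\sum a_ib_ix_i^2\le0$. Hence all poles lie in the closed left half-plane, and by continuity this also holds when some $c_i$ vanish. We additionally assume a lower bound on their damping ratio.

**Remark 1:** The $d_i$ may depend on the state. They are then evaluated along the actual motion, and the hindsight input faces the same realized signals $d_i(t)$. Corollary 2 gives a bound stated only in terms of their sizes.

## III. Unifying Formulation and Control Design

### A. Generic Actuator Model and Benchmark

Fix an integer $N\ge1$ and numbers $\zeta\in(0,1]$ and $\mu\in(0,1)$. Let $\mathcal P$ be the set of nonzero real polynomials of degree at most $N$ whose roots $\lambda$ satisfy $\operatorname{Re}\lambda\le-\zeta|\lambda|$. Roots at the origin are allowed. An *actuator* is a nonconstant $p\in\mathcal P$ together with a delay $\tau\ge0$.

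Inputs vanish for $t<0$. Write $D=d/dt$, and let $Gu$ be the solution of $p(D)x=u$ that vanishes for $t\le0$. The measured tracking error is

$$
e(t)=(Gu)(t-\tau)+w(t),\qquad |u|\le1. \tag{2}
$$

The function $w$ is arbitrary. It contains the initial state, reference, loads and sensor noise. A *controller* with sampling period $h>0$ uses $e(0),\dots,e(kh)$ to choose a constant input on $[kh,(k+1)h)$.

A *comparator* is any measurable input with $|u^*|\le1-\mu$. It may be chosen with full knowledge of the model and the future. Its error is $e^*(t)=(Gu^*)(t-\tau)+w(t)$.

Define the *stroke* and the *floor* by

$$
S(\ell)=\frac1{|p(1/\ell)|}\quad(\ell>0),\qquad S_0=S(h+\tau). \tag{3}
$$

For $p=s^n/b$, the stroke is $|b|\ell^n$. In general, up to factors depending on $(N,\zeta)$, it is the largest displacement attainable from rest within time $\ell$. This follows from Lemma 1(b) and the proof of Theorem 2(a). The nonzero coefficients of $p$ share one sign, so $S$ is continuous and nondecreasing, and

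$$
S(a\ell)\le a^NS(\ell)\qquad(a\ge1). \tag{4}
$$

### B. The SGC Framework

A *trial* is specified by real weights $g_0,\dots,g_N$, an integer $L\ge1$, a rational $\delta\in(0,\frac1{2N+2}]$, and a step $\Delta$ such that $1/\Delta\ge N$ is an integer. On its own time axis it occupies $[-1,L+\delta]$. It reads a signal $\hat y$ and forms $\hat Y(t)=\int_{-1}^t\hat y$. It applies $u=1$ on $[-1,0)$ and on $[L,L+\delta)$. In between it applies

$$
u(t)=-\operatorname{sgn}\sum_{i=0}^N g_i\hat Y((k-i)\Delta),\qquad t\in[k\Delta,(k+1)\Delta)\subset[0,L), \tag{5}
$$

with $\operatorname{sgn}0=1$. For $i=0,\dots,N$, let $r_i$ be the mean of $\hat y$ on the *cell* $[L-i\delta,L-i\delta+\delta]$. The trial is *passed* if

$$
|r_0|>2^{N+1}\max_{1\le i\le N}|r_i|. \tag{6}
$$

Thus the relay must quiet the error until the final push stands out against it. The *marked times* of the trial are the multiples of $\Delta$ in $[-1,L]$ and the cell endpoints.

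A *schedule* is a finite list of trials placed end to end on an interval $[0,H]$. Let $M$ be a positive integer such that all its marked times are multiples of $1/M$. The SGC consists of a schedule, a power of two $K\ge2$, and a number $\theta\in(0,1/4)$.

It operates in *rounds*. Each round has a *scale* $T=Mbh$, where $b\in\{1,2,4,\dots\}$. The first round starts at time $0$ with $b=1$. A round proceeds as follows.

1) Divide time into half-open blocks of $b$ sampling periods. In each block, discard the $\lfloor\theta b\rfloor$ largest and the $\lfloor\theta b\rfloor$ smallest error samples. The mean of the others is the block's *reading*, and $\hat y$ equals this reading on the block.
2) Run the schedule on $\hat y$, using $T$ as the unit of time.
3) At the first passed trial, end the round as a *success*. The next scale is $\max(T/2,Mh)$.
4) If no trial is passed, end the round as a *failure*. The next scale is $KT$.

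A round lasts between $2T$ and $HT$. Every decision uses completed blocks, so the law is causal. It only counts samples and therefore need not know $h$. Multiplying the error by a positive constant changes none of its decisions.

**Theorem 1:** *There are an SGC and a constant $C>1$, both depending only on $(N,\zeta,\mu)$, with the following property. Take any actuator, sampling period $h$, signal $w$, comparator $u^*$, level $\epsilon\ge0$ and index $k\ge0$. Suppose that*

$$
\#\{j\ge0:\ k-n<j\le k,\ |e^*(jh)|>\epsilon\}\le n/C\quad\text{for every integer }n\ge1. \tag{7}
$$

*Then*

$$
|e(t)-e^*(t)|\le C(\epsilon+S_0)\qquad\text{for }kh\le t\le(k+1)h. \tag{8}
$$

Sensor noise cancels in $e-e^*$, so (8) also bounds the difference between the true positions.

The rest of this section proves Theorem 1. Put $v=u-u^*$ and $y=Gv$. Since $u=\pm1$,

$$
e(t)=y(t-\tau)+e^*(t),\qquad p(D)y=v,\qquad \mu\le uv\le2\quad(t\ge0). \tag{9}
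$$

For a compact interval $I$ of positive length $|I|$, write $\|y\|_I=\sup_I|y|$ and $R(I)=\|y\|_I/S(|I|)$.

### C. The Actuator at One Time Scale

**Lemma 1:** *There is $A=A(N,\zeta)\ge1$ such that, for every actuator, every $y=Gv$ with $|v|\le2$, and every interval $J$:*

*(a) Some polynomial $\pi$ of degree less than $N$ satisfies $\|y-\pi\|_J\le AS(|J|)$.*

*(b) If $I\subset J$, then $R(J)\le A\big(1+\frac{|I|}{|J|}R(I)\big)$.*

*(c) If $s,s'\in J$, then $|y(s)-y(s')|\le A\big(\frac{|s-s'|}{|J|}\|y\|_J+S(|J|)\big)$.*

*(d) Split $J$ into $N+1$ equal cells, numbered $0,\dots,N$ from the right. If numbers $r_i$ satisfy (6) and lie within $\epsilon'$ of the cell means of $y$, then $\|y\|_J\le A(S(|J|)+\epsilon')$.*

*Proof:* Here $\lesssim$ hides constants depending only on $(N,\zeta)$. Let $\ell=|J|$ and $p=a\prod(s-\lambda_i)$. Call a root slow if $|\lambda_i|\le1/\ell$, and fast otherwise. Let $m$ be the number of slow roots, and let $c=|a|\prod_{\rm fast}|\lambda_i|$.

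For $\lambda\ne0$, the $L^\infty$ gain of $1/(s-\lambda)$ is at most $1/(\zeta|\lambda|)$. The gain of $s/(s-\lambda)$ is therefore at most $1+1/\zeta$, and this also holds for $\lambda=0$. Pairing one derivative with each slow root gives $\|y^{(m)}\|_\infty\lesssim1/c$.

For $s>0$ we have $\max(s,|\lambda_i|)\le|s-\lambda_i|\le2\max(s,|\lambda_i|)$. Hence $|p(s)|\ge cs^m$ for all $s>0$, and $|p(1/\ell)|\le2^Nc\ell^{-m}$. It follows that

$$
\|y^{(m)}\|_\infty\lesssim S(\ell)\ell^{-m},\qquad S(r\ell)\le2^Nr^mS(\ell)\quad(r>0). \tag{10}
$$

Let $\pi$ be the Taylor polynomial of $y$ of degree $m-1$ at a point of $J$, with $\pi=0$ if $m=0$. Then (10) gives (a). Part (c) follows from (a) and Markov's inequality $\|\pi'\|_J\le2N^2\|\pi\|_J/\ell$.

Part (b) is immediate when $m=0$. Otherwise, expand at a point of $I$ and put $r=|I|/\ell$. By (10), $\|\pi\|_I\lesssim(1+R(I))r^mS(\ell)$. Since $\deg\pi\le m-1$, we have $\|\pi\|_J\lesssim r^{1-m}\|\pi\|_I$. Together with (a), this gives (b).

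For (d), the cell means of $\pi$ have zero $N$th difference. By (6) and (a),

$$
\tfrac12|r_0|\le\Big|\sum_{i=0}^N(-1)^i\binom Ni r_i\Big|\lesssim S(\ell)+\epsilon'.
$$

All the $r_i$, and hence all cell means of $\pi$, obey a bound of this form. The largest absolute cell mean is a norm on polynomials of degree less than $N$. Equivalence of norms, after rescaling $J$ to unit length, gives $\|\pi\|_J\lesssim S(\ell)+\epsilon'$. ∎

### D. Selection of the Schedule

Measuring time in units of $T$ and displacement in units of $S(T)$ replaces $p(s)$ by $S(T)p(s/T)$. This polynomial belongs to

$$
\mathcal P_1=\{p\in\mathcal P:\ |p(1)|=1\}.
$$

The absolute values of the coefficients of any $p\in\mathcal P_1$ sum to one. By Hurwitz's theorem, a limit of such polynomials has no root outside the closed sector. Thus $\mathcal P_1$ is compact. The degree may drop in a limit, so the constants $\pm1$ must be included.

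An *exact run* of a trial consists of $p\in\mathcal P_1$, a bounded measurable $y$, and the input $u$ generated from $\hat y=y$, with ties in (5) resolved arbitrarily. We require that the distribution $v=p(D)y$ be a function with $\mu\le uv\le2$ almost everywhere.

**Lemma 2:** *The set $\mathcal P_1$ is a countable union of sets $Q_1,Q_2,\dots$ with the following property. For each $j$ and each $\beta>0$, some trial is passed in every exact run with $p\in Q_j$ and $|y|\le\beta$ on $[-1,0]$.*

The sets $Q_j$ do not depend on $\beta$. This matters because unsuccessful trials can enlarge the motion.

*Proof:* Changing the signs of $p$, $y$ and the weights $g_i$ preserves exact runs and (6). We may therefore assume $p(1)=1$.

*Step 1: The sets.* Write $sp(s)=as^mq(s)$, where $q$ is monic of degree $d\ge1$. If $p$ has nonzero roots, let $q$ have exactly those roots, so that it is Hurwitz. Otherwise take $q(s)=s$. In both cases $a=1/q(1)\in(0,1]$. Let $F_q$ be the companion matrix of $q$, and let $\mathbf b$ be the last unit vector of $\mathbb R^d$.

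Each monic Hurwitz polynomial has a compact neighborhood on which a single matrix $\Pi\succ0$ satisfies $F_q^\top\Pi+\Pi F_q\preceq-I$. Countably many such neighborhoods cover all monic Hurwitz polynomials of degree $d$. Each neighborhood, together with a value of $m$, defines a compact set $Q\subset\mathcal P_1$. Each monomial $p$ forms a further set by itself, with $\Pi=1$. Fix one of these sets $Q$ and a bound $\beta$.

*Step 2: An ideal relay.* Let $Y(t)=\int_{-1}^ty$, $\nu=m+d\le N+1$, and $X=(Y,\dots,Y^{(\nu-1)})$. Then

$$
D^mq(D)Y=v/a. \tag{11}
$$

This system is observable from $Y$, and $Q$ is compact. Hence $X$ is bounded on $[-1,0]$ in terms of $(Q,\beta)$.

For $\lambda\in(0,1]$, define

$$
\omega_j=\lambda^{m-j}(D+\lambda)^jY\quad(0\le j\le m),\qquad \omega=(\omega_0,\dots,\omega_{m-1}),\qquad z=(\omega_m,\dots,\omega_m^{(d-1)}).
$$

The map $X\mapsto(\omega,z)$ is triangular and invertible. Expanding $D^m=((D+\lambda)-\lambda)^m$ in (11) gives

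$$
\dot\omega_j=\lambda(\omega_{j+1}-\omega_j)\quad(j<m),\qquad \dot z=F_qz+\mathbf b\,(v/a-f), \tag{12}
$$

where $f=q(D)\sum_{j<m}(-1)^{m-j}\binom mj\omega_j$.

Below, $B$ denotes constants depending only on $(Q,\beta,\mu)$. Repeated use of the first equation in (12) shows that $f$ is a linear function of $(\omega,z)$ with $|f|\le B(|\omega|+\lambda|z|)$. Also $|z(0)|\le B$ and $|\omega(0)|\le B\lambda$.

Put $\sigma=\mathbf b^\top\Pi z$. Call a solution of (11) on an interval starting at $0$ *ideal* if it obeys the above bound on $X(0)$, and $|v|\le2$ and $\sigma v\le-\mu|\sigma|$ almost everywhere. While $|f|\le\mu/2$, an ideal solution satisfies

$$
\frac{d}{dt}z^\top\Pi z\le z^\top(F_q^\top\Pi+\Pi F_q)z-\mu|\sigma|.
$$

This gives $|z(t)|\le Be^{-t/B}$. For Hurwitz $q$, use the first term on the right. For $q=s$, the second term gives $|z(t)|\le(|z(0)|-\mu t/2)_+$.

By (12), $|\omega_{m-1}|\le B\lambda$ and $|\omega_j|\le\max(|\omega_j(0)|,\sup|\omega_{j+1}|)$. Hence $|f|\le B\lambda$. (If $m=0$, then $f=0$.) Fix $\lambda$ so small that this bound is less than $\mu/2$, including at time $0$. By continuity, $|f|$ never reaches $\mu/2$. Since $\omega$ is the state of a stable filter driven by $z$, all ideal solutions satisfy a common bound on $|X(t)|$ that tends to zero.

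*Step 3: The final push.* Uniformly on $Q$, the impulse response of $1/(sp(s))$ is $\frac{t^{\nu-1}}{a(\nu-1)!}(1+O(t))$ as $t\to0$. Choose an admissible $\delta$ for which it is at least $\frac{t^{\nu-1}}{2(\nu-1)!}$ on $[0,\delta]$. In an exact run, $v\ge\mu$ on $[L,L+\delta]$. Therefore

$$
\delta r_0\ge\frac{\mu\delta^\nu}{2\,\nu!}-B|X(L)|,\qquad \delta|r_i|\le2\sup_{[L-1,L]}|X|\quad(i\ge1).
$$

There is thus an $\epsilon_0>0$, independent of $L$, such that (6) holds whenever $|X|\le\epsilon_0$ on $[L-1,L]$. Choose $L$ so that all ideal solutions satisfy $|X|\le\epsilon_0/2$ there.

*Step 4: Sampling.* The function $\sigma$ is a linear combination of $Y,\dots,Y^{(\nu-1)}$, with the same coefficients for every $p\in Q$. Replace these derivatives by backward difference quotients of step $\Delta$. This defines the weights $g_i$.

In exact runs, $X$ is bounded and Lipschitz on $[-1,L]$, uniformly in $\Delta$. The sum in (5) thus differs from $\sigma(t)$ by $O(\Delta)$. Consequently $\sigma v\le-\mu|\sigma|+O(\Delta)$ on $[0,L]$.

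Suppose that exact runs violate $|X|\le\epsilon_0$ on $[L-1,L]$ for arbitrarily small $\Delta$. Along a subsequence, $p$ converges in $Q$, $X$ converges uniformly, and $v$ converges weak-star. The limit is an ideal solution with $\sup_{[L-1,L]}|X|\ge\epsilon_0$, a contradiction. A sufficiently small $\Delta$ therefore completes the trial. ∎

From now on, let $\beta(t)=5A^3(2+t)^N$.

**Lemma 3:** *There are a schedule, of some length $H$, and a number $\gamma>0$ with the following property. Run the whole schedule on a signal $\hat y$, generating an input $u$. Suppose that $p\in\mathcal P_1$ and $y$ satisfy*

$$
|y(t)|\le\beta(t),\qquad \mu\le u\,p(D)y\le2\qquad\text{on }(0,H),
$$

*and that $|\int_0^t(\hat y-y)|\le\gamma$ at all marked times. Then at least one trial is passed.*

*Proof:* Construct an infinite list recursively. If its $j$th trial starts at time $s_j$, choose that trial by Lemma 2 for the set $Q_j$ and the bound $\beta(s_j+1)$.

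Suppose that for every $n$ the assertion fails for the first $n$ trials with $\gamma=1/n$. Take a counterexample $(p_n,y_n,\hat y_n,u_n)$ for each $n$. Along a diagonal subsequence, $p_n\to p\in\mathcal P_1$, and on every bounded interval:

- $y_n$ and $p_n(D)y_n$ converge weak-star, to $y$ and $v$ respectively;
- $u_n$ is eventually equal to a fixed input $u$, since only finitely many binary decisions occur there.

In the limit, $p(D)y=v$, $\mu\le uv\le2$ and $|y(t)|\le\beta(t)$. The integrals of $\hat y_n$ between marked times converge to those of $y$. The limit is therefore an exact run of every trial. Since (6) is a strict inequality, it passes none of them. But $p$ lies in some $Q_j$, so it passes trial $j$. This is a contradiction. ∎

Fix this schedule and a corresponding $M$. Let $K\ge\max(H+1,2A)$ be a power of two, and set

$$
\xi=\min\Big\{\frac{\gamma}{H(\beta(H)+1)},\ \frac1{4A^2(2M)^N}\Big\},\qquad \theta=\frac{\xi}{12},\qquad \Lambda=\frac{4A}{\xi}. \tag{13}
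$$

The controller is now fully specified. The number $\Lambda\ge2M$ is used only in the analysis.

### E. Analysis of a Single Round

Fix the actuator, $h$, $w$, the comparator and $\epsilon$. Suppose first that $S<\Lambda^{N+1}(\epsilon+S_0)$ everywhere. Lemma 1(b), with $I\subset(-\infty,0]$, then gives $|y|\le A\Lambda^{N+1}(\epsilon+S_0)$ at all times, which proves (8). We may thus assume that some $\rho$ satisfies

$$
S(\rho)=\Lambda^{N+1}(\epsilon+S_0). \tag{14}
$$

By (4), $\rho\ge\Lambda(h+\tau)\ge2Mh$.

Call a sampling instant $jh$ an *outlier* if $|e^*(jh)|>\epsilon$. The *weight* of a set of times is $h$ times the number of outliers in it. Round $i$ occupies $[t_i,t_{i+1})$ and has scale $T_i$. Put $R_i=R([t_i-T_i,t_i])$. We call this round

- *ready* if $R_i\le4A^2$;
- *clean* if $T_i\ge\rho$ and its weight is at most $\theta T_i/M$.

Consider a block of $b$ samples with at most $\theta b$ outliers, and put $y_j=y(jh-\tau)$ for its sampling instants. At most $\lfloor\theta b\rfloor$ samples lie outside $[\min y_j-\epsilon,\max y_j+\epsilon]$, and all of these are discarded. Hence

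$$
\min y_j-\epsilon\le\text{reading}\le\max y_j+\epsilon. \tag{15}
$$

Replace each discarded sample by the reading. The new list has the reading as its mean, and all its entries lie in the range (15). All but at most $3\theta b$ entries are within $\epsilon$ of the corresponding $y_j$. The reading thus differs from the mean of the $y_j$ by at most $\epsilon+6\theta(\max|y_j|+\epsilon)$.

Now let $I$ be a block of a clean round of scale $T$, and let $I^+$ be its closure extended to the left by $T$. By (4) and (14), both $\epsilon$ and $S(\Lambda(h+\tau))$ are at most $S(T)/\Lambda$. For $s\in[jh,(j+1)h)\subset I$, Lemma 1(c) on $[s-\Lambda(h+\tau),s]$ gives $|y(s)-y_j|\le A(\|y\|_{I^+}+S(T))/\Lambda$. Since $6\theta+(A+1)/\Lambda\le\xi$, we obtain

$$
|\text{reading}-\text{mean of }y\text{ on }I|\le\xi\,\big(\|y\|_{I^+}+S(T)\big). \tag{16}
$$

**Lemma 4:**

*(a) A clean and ready round succeeds.*

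*(b) If a clean round succeeds, the next round has half its scale and is ready.*

*(c) If round $i$ fails, then $R_{i+1}\le A+R_i/2$.*

*Proof:* (a) Suppose that the round fails, so the whole schedule is run. Move its start to $0$ and use the units $T$ and $S(T)$. Readiness, Lemma 1(b) and (4) give $|y(t)|\le\beta(t)$ for $t\ge-1$. By (16) and (13), at all marked times

$$
\Big|\int_0^t(\hat y-y)\Big|\le H\xi(\beta(H)+1)\le\gamma.
$$

Lemma 3 now gives a passed trial, a contradiction.

(b) The next scale is $T/2$ because $T\ge\rho\ge2Mh$. Let $t'$ be the end of the round, and let $J$ be the union of the cells of the passed trial. Then $J$ ends at $t'$ and $T/M\le|J|\le T/2$. By Lemma 1(b) and (4),

$$
\|y\|_{[t'-2T,t']}+S(T)\le2A(2M)^N(1+R(J))\,S(|J|).
$$

Each cell is a union of blocks. Combining (16), Lemma 1(d) and (13) gives $R(J)\le A+\frac12(1+R(J))$. Thus $R(J)\le2A+1$. Lemma 1(b) now gives $R([t'-T/2,t'])\le A(2A+2)\le4A^2$.

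(c) Since $K\ge H+1$, the interval defining $R_{i+1}$ contains the one defining $R_i$. It is $K$ times as long. Apply Lemma 1(b) and use $K\ge2A$. ∎

### F. Analysis of the Whole System

Rounds that are not clean can succeed falsely. The next lemma shows that they cannot hide a large motion unless outliers are frequent. Put $B_0=8N^2(4H+5)$.

**Lemma 5:** *Let $U\ge\rho$, let $T_i<U$, and put $W=[t_i-B_0U,t_i]$. If the weight of $[t_i-B_0U,t_i)$ is at most $\theta U/(MH)$, then $R(W)\le9A^3$.*

*Proof:* If $W$ contains negative times, then $y$ vanishes on a subinterval, and Lemma 1(b) gives $R(W)\le A$. Assume that $W\subset[0,\infty)$.

Consider the last round before round $i$ with scale at least $U$, if there is one. Its successor has scale less than $U$, so it is a success with scale less than $2U$. If it starts in $W$, it is clean. Lemma 4(b) then supplies a subinterval of $W$ with $R\le4A^2$, and Lemma 1(b) gives $R(W)\le5A^3$.

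In the remaining case, every round meeting $W$ has scale less than $2U$. Suppose that $R(W)>9A^3$, and take $\pi$ from Lemma 1(a) on $W$. Since $\epsilon\le S(|W|)$,

$$
\|y-\pi\|_W+\epsilon\le2AS(|W|)\le\tfrac14\|\pi\|_W.
$$

By Markov's inequality, $W$ has a subinterval $W'$ of length $|W|/(8N^2)=(4H+5)U$ on which $|\pi|\ge\frac34\|\pi\|_W$. Put $W''=W'\cap(W'+\tau)$. Its length is at least $(4H+4)U$, because $\tau\le U$.

By (15), blocks in $W''$ with at most $\theta b$ outliers have readings of one sign, with magnitudes between $\frac12\|\pi\|_W$ and $\frac54\|\pi\|_W$. Such readings cannot satisfy (6). A successful round of scale $T$ contained in $W''$ must therefore have weight greater than $\theta T/M$. This is at least $\theta/(MH)$ times its duration.

The rounds contained in $W''$ have total duration at least $4U$, since at most $2HU$ is lost at each end. A run of $r$ consecutive failures starting at scale $T$ lasts

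$$
HT\frac{K^r-1}{K-1}\le K^rT,
$$

and $K^rT$ is the scale of the following round. Each maximal run of failures in $W''$ is thus no longer than the success that follows it in $W''$. The only possible exception is a final run, which lasts less than $2U$. The successes in $W''$ therefore last at least $U$ in total. Their weight exceeds $\theta U/(MH)$, a contradiction. ∎

*Proof of Theorem 1:* Choose an integer $r$ with $2^r\ge10A^4\big(2(B_0+K+H)\big)^N$, and set

$$
B_1=H(1+4K^{r+1}),\qquad C=\max\Big\{\frac{MH(B_0+2B_1)}{\theta},\ 10A^4(B_0+B_1)^N\Lambda^{N+1}\Big\}.
$$

Let $t^\circ=(k+1)h$. By (7), every interval $[t^\circ-\ell,t^\circ)$ has weight at most $\ell/C$. Let $n$ be the index of the last round that starts no later than $t^\circ$. For $j\le n$, define

$$
U_j=\max\Big\{\rho,\ \frac{t^\circ-t_j}{2B_1}\Big\}.
$$

Let $i\le n$ be the last index with $T_i<U_i$. It exists because the first scale is $Mh<\rho$. Write $U=U_i$.

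The weight of $[t_i-B_0U,t^\circ)$ is at most $(B_0+2B_1)U/C\le\theta U/(MH)$. Lemma 5 gives

$$
R([t_i-B_0U,t_i])\le9A^3. \tag{17}
$$

Every round $j$ with $i<j<n$ is clean. Indeed, $T_j\ge\rho$, and its weight is at most $(t^\circ-t_j)/C\le2B_1T_j/C\le\theta T_j/M$.

We claim that

$$
t^\circ-t_i\le B_1U. \tag{18}
$$

If $i=n$, then $t^\circ-t_i\le HT_i\le HU$, and (18) holds. Otherwise,

$$
KU\ge T_{i+1}\ge U_{i+1}\ge U-\frac{HU}{2B_1}\ge\frac U2.
$$

The interval in (17) and the interval defining $R_{i+1}$ lie in a common interval of length $(B_0+K+H)U$. Lemma 1(b) and (4) therefore give $R_{i+1}\le2^r$.

By Lemma 4(c), $r$ consecutive failures starting with round $i+1$ would leave $R_{i+1+r}\le2A+1\le4A^2$. By Lemma 4(a) and (b), the rounds $i+1,\dots,n-1$ thus consist of at most $r$ failures followed only by successes. The scales $T_{i+1},\dots,T_n$ grow geometrically to at most $K^{r+1}U$ and then halve at every step. Their sum is at most $4K^{r+1}U$. Since round $j$ lasts at most $HT_j$, (18) follows.

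By (18), the second entry in the maximum defining $U$ is at most $U/2$. Hence $U=\rho$. The interval $[t_i-B_0\rho,t^\circ]$ has length at most $(B_0+B_1)\rho$. It contains $t-\tau$ for every $t\in[kh,t^\circ]$, because $h+\tau\le\rho$. By (17), Lemma 1(b), (4) and (14),

$$
|y(t-\tau)|\le10A^4(B_0+B_1)^NS(\rho)\le C(\epsilon+S_0).
$$

By (9), this is (8). ∎

## IV. Performance of the SGC-Applied Actuation Mechanisms

### A. Settling Time and Error Norms

Write $e_k=e(kh)$, $e_k^*=e^*(kh)$ and $C_1=C+1$.

**Corollary 1:** *For every actuator of Section III-A, every $h$ and $w$, every comparator and every $\epsilon\ge0$, the SGC satisfies the following.*

*(a) Suppose that $|e_k^*|\le\epsilon$ for all $k$ outside $[k_1,k_1+k_0)$, where $k_0,k_1\ge0$ are integers. Then $|e_k|\le C_1(\epsilon+S_0)$ for all $k$ outside $[k_1,k_1+Ck_0)$.*

*(b) For every horizon $n$,*

$$
\#\{k\le n:|e_k|>C_1(\epsilon+S_0)\}\le C\,\#\{k\le n:|e_k^*|>\epsilon\}.
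$$

*(c) For every horizon $n$ and every $q\in[1,\infty]$,*

$$
\|e\|_q\le C_1^2\big(\|e^*\|_q+S_0\big),
$$

*where $\|e\|_q=\big(\frac1{n+1}\sum_{k\le n}|e_k|^q\big)^{1/q}$, with the maximum for $q=\infty$.*

With $k_1=0$, part (a) compares the SGC with the fastest-settling comparator. With $k_1>0$, it bounds the recovery time after a later upset, however long the controller has been running.

*Proof:* Since $C>1$, the window of length one in (7) forces $|e^*_k|\le\epsilon$. Thus (7) implies $|e_k|\le C_1(\epsilon+S_0)$.

(a) Condition (7) is trivial for $k<k_1$. Let $k\ge k_1+Ck_0$. A window ending at $k$ that contains $m\ge1$ outliers has length at least $(C-1)k_0+m$. Since $m\le k_0$, this is at least $Cm$, so (7) holds.

(b) Take the largest $k\le n$ at which (7) fails, together with a window that violates it. Repeat to the left of that window. This covers all failing indices by disjoint windows, each of length less than $C$ times its number of outliers.

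(c) Put $f_k=(|e_k|/C_1-S_0)_+$. By (b), $\#\{f_k>\epsilon\}\le C\,\#\{|e_k^*|>\epsilon\}$ for every $\epsilon\ge0$. Integrating against $q\epsilon^{q-1}d\epsilon$ gives $\|f\|_q\le C^{1/q}\|e^*\|_q$ for finite $q$. For $q=\infty$, take $\epsilon=\|e^*\|_\infty$. Finally, $|e_k|\le C_1(f_k+S_0)$. ∎

### B. Chains with Lumped Uncertainties

In [1], all terms except the forward couplings are treated as bounded uncertainties. For the cascade (1), this corresponds to $b_i=c_i=0$. Put $P_i=\alpha_i\cdots\alpha_n$.

**Corollary 2:** *In (1), let $n\le N$, $b_i=c_i=0$, $\tau=0$ and $e=x_1$, and let $\mu\le1/2$. Suppose that, for some unknown $\ell,t_0>0$, the closed-loop motion satisfies*

$$
|d_n|\le(1-2\mu)P_n,\qquad |d_i|\le P_i\ell^{\,n-i}\quad(i<n),\qquad |x_i(0)|\le P_it_0^{\,n+1-i}\quad(i\le n).
$$

*Then $|x_1(t)|\le C'P_1(\ell+h)^n$ for all $t\ge C'(t_0+h)$, where $C'$ depends only on $(N,\zeta,\mu)$.*

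*Proof:* The variables $x_i/P_i$ form a chain of unit integrators, and $S_0=P_1h^n$. We build a comparator $u^*=-d_n/P_n+u^a+u^b$ by superposition. Let $a\ge1$. A change of time unit to $T$ is accompanied by dividing the $i$th state by $T^{n+1-i}$.

In the time unit $at_0$, the initial state has size $O(1/a)$. An input $u^a=O(1/a)$ steers it to zero by time $at_0$.

In the time unit $a\ell$, the disturbances $d_1,\dots,d_{n-1}$ have size $O(1/a)$. Apply a fixed stabilizing linear feedback to the chain driven by them from rest. It produces $u^b=O(1/a)$ and a position of size $O(P_1(a\ell)^n)$.

The implied constants depend only on $N$. Choose $a=a(N,\mu)$ so that $|u^a|+|u^b|\le\mu$. Then $u^*$ is a comparator, and $|e^*(t)|=O(P_1(a\ell)^n)$ for $t\ge at_0$. As in Corollary 1(a), condition (7) holds at this level for $k\ge C\lceil at_0/h\rceil$. Apply Theorem 1. ∎

### C. Limits That Persist with a Known Model

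**Theorem 2:** *Consider any controller as in Section III-A, which may know $p$, $\tau$ and $h$.*

*(a) For every actuator and every $h$, there are $w$ and a comparator with $e^*\equiv0$ and $\sup_t|e(t)|\ge c_N(1-\mu)S_0$. Here $c_N>0$ depends only on $N$.*

*(b) If the property in Theorem 1 holds for $p=s^N$, $\tau=0$ and some $h$, with a constant $C\ge1$, then*

$$
C\ge\frac1{1-(1-\mu)^{1/N}}.
$$

*In particular, $C$ must diverge as $N\to\infty$ or $\mu\to0$.*

*(c) For fixed $N\ge2$ and $\mu$, any constant valid for the whole class must diverge as $\zeta\to0$.*

*Proof:* (a) Choose $k$ with $kh\ge\tau$. Let $u^*_\pm$ be zero before $kh-\tau$ and $\pm(1-\mu)$ afterwards, and let $w_\pm(t)=-(Gu_\pm^*)(t-\tau)$. The samples in the two cases agree through time $kh$, so the inputs agree before $(k+1)h$. With $\ell=h+\tau$ and $x$ the unit step response of $1/p$,

$$
e_-(kh+t)-e_+(kh+t)=2(1-\mu)x(t),\qquad 0\le t\le\ell.
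$$

Rescale a fixed smooth bump function to obtain $\varphi$ with support in $(0,\ell)$ and integral one. Since the coefficients of $p$ share one sign,

$$
1=\int\varphi\,p(D)x=\int x\,p(-D)\varphi\le c_N^{-1}|p(1/\ell)|\,\|x\|_{[0,\ell]}.
$$

One of the two errors therefore has the stated size.

(b) Let $t_0=k_0h$ and $u_\pm^*\equiv\pm(1-\mu)$ for $t\ge0$. Let $w_\pm=0$ before $t_0$ and $w_\pm=-Gu_\pm^*$ from then on. The controller's inputs agree before $t_0$. At $t=\lceil Ck_0\rceil h$, condition (7) holds with $\epsilon=0$ in both cases. Hence

$$
2CS_0\ge e_-(t)-e_+(t)\ge\frac2{N!}\big((1-\mu)t^N-(t-t_0)^N\big).
$$

Dividing by $t_0^N$ and letting $k_0\to\infty$ gives $(1-\mu)C^N\le(C-1)^N$, which is the claim.

(c) Take $p=s^2+2\zeta s+1$, $\tau=0$, $h=2\pi$, $u^*=(1-\mu)\sin t$ and $w=-Gu^*$. Then $e^*\equiv0$ and $S_0\le1$, so (8) requires $|e(kh)|\le C$ for all $k$. At $\zeta=0$, every held input has $(Gu)(kh)=0$, whereas $|(Gu^*)(kh)|=(1-\mu)\pi k$. For fixed $k$, these responses are continuous in $\zeta$, uniformly over inputs bounded by one. Thus $\liminf_{\zeta\to0}C\ge(1-\mu)\pi k$ for every $k$. ∎

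## V. Conclusion

For linear all-pole actuators with bounded order, a minimum damping ratio and a fixed input reserve, not knowing the model costs at most a constant factor above the sampling-and-delay floor. One controller achieves this over the whole transient, for all gains, signs, time constants and delays. Its constant depends on three dimensionless numbers, and each of them also limits a controller that knows the model.

The result establishes existence and is not a practical design. The schedule length and the constant come from compactness and may be very large. The input switches between its limits, and no separate limits on velocity, current or pressure are enforced. Explicit constants and a smooth control law with the same guarantee remain open.
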